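# The Price of the Irreducible Basis: The Complexity of APPL on Star-Free Affine Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** APPL, the program logic of Baldan, Bruni, Ranzato and Rigo, is complete for an abstract semantics that is most precise over the irreducible basis. We determine what this precision costs for star-free programs with affine assignments and tests on integer variables. Over intervals, octagons and general template domains, validity is coNEXP-complete without loops. At each fixed loop depth $d\ge1$ it is complete for level $\Pi_{2d}$ of the weak doubly exponential hierarchy, and at unbounded depth it is polynomial-time equivalent to Presburger arithmetic. On loop-free programs the interval abstraction is thus exponentially harder than the concrete semantics. Over affine equalities or convex sets, validity is undecidable even without loops.

We then show how far the logic can be improved over templates. Two further rules, sound for the concrete semantics, make it prove more triples and lower its complexity by one exponential at every fixed depth. This is optimal: when nondeterministic range assignments are allowed, every sound method that accepts all triples with a finite APPL derivation over intervals is at least as hard as the extended logic, at every depth.

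## 1 Introduction

Baldan, Bruni, Ranzato and Rigo [2] present abstract interpretation [5] as a Hoare-style logic, APPL. Its assertions are elements of an abstract domain, and its rule (join) permits a case analysis whenever the cases leave no hole. The logic is sound and complete for a semantics that depends on a *basis* of the domain. For the usual numerical domains the smallest, or *irreducible*, basis consists of the single states, and it gives the most precise semantics. The authors note that this precision has a "potentially prohibitive cost", and they propose proof search with adaptive case splits as a direction for future work [2, §7].

*Research question.* No complexity bound is given in [2]. We ask:

> *How hard is it to decide what APPL proves, and can a sound logic prove as much at a lower cost?*

We consider affine programs over the integers whose loops use the fixpoint command $\mathsf{fix}$, as the while loops of [2] do.

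*The challenges.* A lower bound cannot simulate a machine directly, because the analysis replaces sets of states by their hull after every choice, composition and loop. An interval invariant has only two bounds per variable, so it cannot store a computation. A lower bound for *all* stronger logics faces a second difficulty. It cannot rely on any imprecision of APPL, since another logic may avoid that imprecision.

*Our contribution.* We answer both questions for template domains. The logic APPL⁺ extends APPL with one rule for associativity and one for distributivity. The last column concerns any sound method that accepts every triple with a finite APPL derivation over intervals.

| Loop depth | APPL | APPL⁺ | Any such method |
|---|---|---|---|
| $0$ | coNEXP-complete | coNP-complete | coNP-hard |
| fixed $d\ge1$ | $\Pi_{2d}^{\mathsf{2EXP}}$-complete | $\Pi_{2d}^{\mathsf{EXP}}$-complete | $\Pi_{2d}^{\mathsf{EXP}}$-hard |
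| unbounded | equivalent to Presburger | equivalent to Presburger | Presburger-hard |

Programs may contain range assignments $x:=[0,E]$. The lower bounds for APPL do not need them. Those in the last two columns use them at fixed $d\ge1$.

Two mechanisms explain the table. First, a loop analysed separately for each input acts as a bounded universal quantifier, and no stronger logic escapes this. Second, a hull that fills a hole acts as a conjunction of two runs of one subprogram. This costs APPL an extra exponential, which the two new rules remove.

*Summary.*

- We classify validity in APPL over templates by loop depth (Theorem 4.1). At each fixed depth, the lower bound holds with a fixed number of variables.
- We show that the coarser bounded-width bases of [2] are no easier, and that shortest finite derivations can have triply exponential size (Propositions 4.8 and 4.9).
- We characterise APPL⁺ semantically and prove its complexity optimal (Theorems 5.2–5.4).
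- We prove loop-free validity undecidable over affine equalities and convex sets (Theorem 6.1).

Proofs are in the Appendix.

## 2 Illustrative Example

Let $\mathsf p$ be a command that either returns its input state or blocks. From a state $\sigma$ with $b=0$, consider

$$
\begin{aligned}
\mathsf{some}(\mathsf p)&\triangleq (b:=0+b:=1);\,(\mathsf p;\,b:=0),\\
\mathsf{all}(\mathsf p)&\triangleq \big((b:=0+b:=1);\,(\mathsf p;\,b:=2b)\big);\,(b=1?;\,b:=0).
\end{aligned}
$$

Over intervals with the irreducible basis, $\mathsf p$ is analysed once for $b=0$ and once for $b=1$. Hence $\mathsf{some}(\mathsf p)$ returns $\sigma$ exactly when at least one of the two runs succeeds.

*A filled hole is a conjunction.* Every concrete execution of $\mathsf{all}(\mathsf p)$ blocks, because $b$ is even at the filter. The analysis, however, takes a hull just before that filter. If both runs of $\mathsf p$ succeed, it joins $b=0$ with $b=2$ and obtains the spurious value $b=1$. Otherwise it does not. So $\mathsf{all}(\mathsf p)$ returns $\sigma$ exactly when both runs succeed, although $\mathsf p$ is written only once. Nesting the two constructions already evaluates quantified Boolean formulas.

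*Rebracketing removes the effect.* If the outer composition in $\mathsf{all}(\mathsf p)$ is reassociated to the right, the filter sees $b=0$ and $b=2$ separately. The result is $\varnothing$, whatever $\mathsf p$ does. This answer is more precise and also easier to find.

*A loop is a universal quantifier.* From a state with $x=0$ and $y\ge0$, the command

$$\mathsf{fix}\big(x<y?;\,(\mathsf p;\,x:=x+1)\big);\ x=y?$$

has a nonempty result exactly when $\mathsf p$ succeeds for all $x<y$. Here the reachable states form an interval, so the analysis is exact. Gawlitza and Monniaux [7] use a loop counter in this way for a single quantifier. The irreducible basis allows such loops to be nested without loss, since the inner invariant is recomputed for each value of the outer counter.

## 3 Semantic Model

### 3.1 Commands and domains

States are maps $\sigma\in\Sigma=\mathit{Var}\to\mathbb Z$, with $\mathit{Var}$ finite, and $\mathbf 0$ is the all-zero state. *Affine commands* are given by

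$$
\mathsf r::=\mathsf e\mid \mathsf r;\mathsf r\mid \mathsf r+\mathsf r\mid\mathsf{fix}(\mathsf r),
\qquad
\mathsf e::=\mathsf{skip}\mid x:=E\mid x:=[0,E]\mid\beta?
$$

Here $E$ is an affine expression with integer coefficients in binary, and $\beta$ is a Boolean combination of affine inequalities. The *range assignment* $x:=[0,E]$ chooses any integer $v$ with $0\le v\le E$. The *depth* of a command is its nesting depth of $\mathsf{fix}$.

We omit the Kleene star of [2]. It follows a deterministic counter machine exactly, and so makes validity undecidable already over intervals.

**Convention.** Unbracketed sequences associate to the *right*, whereas in [2] they associate to the left. A named subcommand counts as bracketed. An assignment to a tuple abbreviates its component assignments, spliced into the surrounding sequence.

A *domain* assigns to each $\mathit{Var}$ a family $D\subseteq\wp(\Sigma)$ that is closed under arbitrary intersections and contains $\varnothing$ and all singletons. The *hull* $\rho(X)$ is the least element of $D$ containing $X$. The singletons form the irreducible basis.

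A *segment* is a set $\{\sigma[x\mapsto v]\mid i\le v\le j\}$ with $i,j\in\mathbb Z$. A domain is *axis-convex* if every segment is the hull of its two endpoints.

Let $\Lambda$ be a finite set of integer linear forms that contains the variables and is closed under negation. The *template domain* $\mathsf T_\Lambda$ consists of the sets $\{\sigma\mid\forall\ell\in\Lambda.\ \ell(\sigma)\le c_\ell\}$ with $c_\ell\in\mathbb Z\cup\{+\infty\}$. Intervals ($\mathsf{Int}$) and octagons are instances, and every template domain is axis-convex. In upper bounds, $\Lambda$ is part of the input.

### 3.2 Semantics and logic

The following is [2, Definition 3.4] for the irreducible basis.

**Definition 3.1 (Basis semantics).** Let $\mathrm{post}(\mathsf e)\sigma$ be the set of concrete successors of $\sigma$. Then

$$
\begin{aligned}
[\![\mathsf e]\!]\sigma&=\rho(\mathrm{post}(\mathsf e)\sigma),\\
[\![\mathsf r_1+\mathsf r_2]\!]\sigma&=\rho([\![\mathsf r_1]\!]\sigma\cup[\![\mathsf r_2]\!]\sigma),\\
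[\![\mathsf r_1;\mathsf r_2]\!]\sigma&=\rho\big(\textstyle\bigcup_{\tau\in[\![\mathsf r_1]\!]\sigma}[\![\mathsf r_2]\!]\tau\big),
\end{aligned}
$$

and $[\![\mathsf{fix}(\mathsf r)]\!]\sigma$ is the least $I\in D$ such that $\sigma\in I$ and $[\![\mathsf r]\!]\tau\subseteq I$ for all $\tau\in I$.

For $h,g\in D$, the triple $\langle h\rangle\,\mathsf r\,\langle g\rangle$ is *valid* if $[\![\mathsf r]\!]\sigma\subseteq g$ for all $\sigma\in h$. It is *true* if it is valid over $\wp(\Sigma)$, that is, in the concrete semantics. ◊

The *core rules* of APPL are as follows.

- (basic) Infer any valid triple for an elementary command.
- (seq) From $\langle h\rangle\mathsf r_1\langle h'\rangle$ and $\langle h'\rangle\mathsf r_2\langle g\rangle$ infer $\langle h\rangle\mathsf r_1;\mathsf r_2\langle g\rangle$.
- (choice) From $\langle h\rangle\mathsf r_i\langle g_i\rangle$ with $g_i\subseteq g$ for $i=1,2$ infer $\langle h\rangle\mathsf r_1+\mathsf r_2\langle g\rangle$.
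- (cons) Shrink the precondition and enlarge the postcondition.
- (inv-fix) From $\langle h\rangle\mathsf r\langle h\rangle$ infer $\langle h\rangle\mathsf{fix}(\mathsf r)\langle h\rangle$.
- (join) From $\langle h_i\rangle\mathsf r\langle g_i\rangle$ with $g_i\subseteq g$ for all $i$ infer $\langle h\rangle\mathsf r\langle g\rangle$, provided $h\subseteq\bigcup_ih_i\in D$.

The condition $\bigcup_ih_i\in D$ is density for this basis, and the family may be infinite. APPL also has auxiliary rules, such as (meet), (widen) and (narrow). All rules are sound [2, Theorem 4.2], and the core rules derive every valid triple [2, Corollary 4.6]. Derivability and validity therefore coincide.

Say that $\mathsf r$ is *finite at* $\sigma$ if $[\![\mathsf r]\!]\sigma$ is finite and, recursively:

- for $\mathsf r_1+\mathsf r_2$, both summands are finite at $\sigma$;
- for $\mathsf r_1;\mathsf r_2$, the command $\mathsf r_1$ is finite at $\sigma$ and $\mathsf r_2$ is finite at each state of $[\![\mathsf r_1]\!]\sigma$;
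- for a loop, the body is finite at each state of the invariant.

**Lemma 3.2 (Finite derivations).** *If $\mathsf r$ is finite at $\sigma$, then $\langle\{\sigma\}\rangle\,\mathsf r\,\langle[\![\mathsf r]\!]\sigma\rangle$ has a finite derivation from the core rules.*

### 3.3 Complexity classes

The class $\Sigma_m^{\mathsf{EXP}}$ consists of the languages accepted by alternating Turing machines in time $2^{\mathrm{poly}(n)}$ with at most $m$ blocks of choices, the first being existential. The class $\Sigma_m^{\mathsf{2EXP}}$ allows time $2^{2^{\mathrm{poly}(n)}}$. The $\Pi_m$ classes contain the complements. Reductions are polynomial-time many-one.

We use three facts about the truth of Presburger sentences.

- **(P1)** For existential sentences it is in NP [4].
- **(P2)** For each fixed $m\ge1$, for $\Sigma_{m+1}$ sentences it is in $\Sigma_m^{\mathsf{EXP}}$ [8].
- **(P3)** In general it is decided by an alternating machine in time $2^{2^{\mathrm{poly}(n)}}$ with polynomially many blocks [3].

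## 4 The Complexity of APPL

**Theorem 4.1 (Complexity of validity).** *Validity of triples for affine commands over template domains is:*

1. *coNEXP-complete for depth $0$;*
2. *$\Pi_{2d}^{\mathsf{2EXP}}$-complete for depth at most $d$, for each fixed $d\ge1$;*
3. *polynomial-time equivalent to Presburger arithmetic for unrestricted depth.*

*The lower bounds hold over every axis-convex domain, and without range assignments. In (1) and (2) they hold with a number of variables that depends only on the depth. In (2) and (3) they also hold for the problem of whether a triple has a finite derivation.*

The upper bounds translate Definition 3.1 into Presburger arithmetic. For the lower bounds we compile formulas into commands, and then describe alternating machines by formulas.

### 4.1 Commands that evaluate formulas

**Definition 4.2 (Bounded formulas).** *Bounded formulas*, with variables over $\mathbb N$, are given by

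$$\varphi::=\beta\mid S^{[k]}(\bar x,\bar y)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x.\varphi\mid\forall x<y.\varphi .$$

The bound $y$ and the entries of $\bar x,\bar y$ are variables or constants. In a *chain atom* $S^{[k]}$, the formula $S$ is a quantifier-free affine relation between two tuples of equal length, and the *order* $k\ge1$ is written in unary. The atom states that a chain of exactly $2^k$ $S$-steps leads from $\bar x$ to $\bar y$.

The *depth* of $\varphi$ is its nesting depth of $\forall$. We write $\sigma\models_U\varphi$ if $\varphi$ holds when all existential witnesses and all entries of chains, endpoints included, must lie in $[0,U]$. This relation is monotone in $U$. ◊

We reserve a variable $u$ for the bound $U$, and work registers $\bar a,\bar a',\bar z,b,s$ shared by all chain atoms. Bound variables are renamed apart from all other variables. Define

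$$
\begin{aligned}
\mathsf P_\beta&\triangleq\beta?
\qquad\quad \mathsf P_{\varphi\wedge\psi}\triangleq\mathsf P_\varphi;\mathsf P_\psi
\qquad\quad \mathsf P_{\varphi\vee\psi}\triangleq\mathsf P_\varphi+\mathsf P_\psi\\
\mathsf P_{\exists x.\varphi}&\triangleq x:=[0,u];\ \mathsf P_\varphi;\ x:=0\\
\mathsf P_{\forall x<y.\varphi}&\triangleq\mathsf{fix}(x<y?;\ \mathsf P_\varphi;\ x:=x+1);\ x=y?;\ x:=0\\
\mathsf P_{S^{[k]}(\bar x,\bar y)}&\triangleq\bar a:=\bar x;\ \bar a':=\bar y;\ \mathsf Q_k
\end{aligned}
$$

where

$$
\begin{aligned}
\mathsf Q_0&\triangleq(S(\bar a,\bar a')\wedge\bar a\le u\wedge\bar a'\le u)?;\ \bar a:=0;\ \bar a':=0\\
\mathsf Q_{j+1}&\triangleq\bar z:=[0,u];\ \big(b:=[0,1];\ \mathsf{push};\ \mathsf Q_j\big);\ \mathsf{pop}\\
\mathsf{push}&\triangleq\big((b=0?;\ \bar a':=\bar z)+(b=1?;\ \bar a:=\bar z)\big);\ \bar z:=0;\ s:=3s+2b;\ b:=0\\
\mathsf{pop}&\triangleq b:=[0,s];\ s=3b+1?;\ s:=b;\ b:=0 .
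\end{aligned}
$$

The command $\mathsf Q_{j+1}$ guesses a midpoint, as in Savitch's recursion [17]. It checks both halves with one copy of $\mathsf Q_j$, using the filled hole of §2. The register $s$ is a stack in base 3. The two halves push the digits $0$ and $2$, and only the spurious digit $1$ can be popped.

A state is *clean* for $\varphi$ if all its values are nonnegative and both the work registers and the bound variables of $\varphi$ are zero.

**Lemma 4.3 (Tests).** *Let $D$ be axis-convex and let $\sigma$ be clean for $\varphi$. Then $\mathsf P_\varphi$ is finite at $\sigma$, and*

$$[\![\mathsf P_\varphi]\!]\sigma=\begin{cases}\{\sigma\}&\text{if }\sigma\models_{\sigma(u)}\varphi,\\ \varnothing&\text{otherwise.}\end{cases}$$

*If $\varphi$ has no chain atoms, the same holds over every domain that contains all segments, including $\wp(\Sigma)$.*

The command $\mathsf P_\varphi$ has polynomial size and the same depth as $\varphi$. In particular, chain atoms cost no loops. If they must be avoided, one pays in size or in depth.

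**Lemma 4.4 (Removing chain atoms).** *A chain atom of order $k$ is equivalent, under every $\models_U$, to a formula without chain atoms that has either (a) depth $0$ and size polynomial in $2^k$ and the size of the atom, or (b) depth $k$ and size polynomial in the size of the atom.*

### 4.2 Arithmetic and alternation

Put $N_k=2^{2^k}$ and $\lambda_k=\mathrm{lcm}(1,\dots,N_k-1)$. Consider the step relations

$$
\begin{aligned}
S_2(p,p')&\triangleq p'=2p,\\
S_\times((p,y,z),(p',y',z'))&\triangleq y'=y\wedge\big((p'=2p\wedge z'=2z)\vee(p'=2p+1\wedge z'=2z+y)\big).
\end{aligned}
$$

The atom $\mathrm{Pow}_k(t)\triangleq S_2^{[k]}(1,t)$ states that $t=N_k$. The atom $\mathrm{Mul}_k(p,y,z)\triangleq S_\times^{[k]}((0,y,0),(p,y,z))$ states that $p<N_k$ and $z=py$, since each step appends a bit to $p$ and preserves $z=py$. No entry of its chain exceeds $\max(p,y,z)$. Define

$$
\begin{aligned}
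\mathrm{Div}_k(p,Z)&\triangleq\exists y.\,\mathrm{Mul}_k(p,y,Z),\\
\mathrm{NDiv}_k(p,Z)&\triangleq\exists y,z.\,\big(\mathrm{Mul}_k(p,y,z)\wedge z<Z<z+p\big).
\end{aligned}
$$

For $1\le p<N_k$ and arbitrary $Z$, these express $p\mid Z$ and $p\nmid Z$, with witnesses at most $\max(p,Z)$. For other $p$, the formula $\mathrm{NDiv}_k$ is false.

**Lemma 4.5 (NP relations).** *Let $R\subseteq\mathbb N^m$ be in NP, with numbers in binary. There are a constant $c$ and, for $k\ge1$, chain atoms $R_k(\bar x)$ that differ only in their order $ck$, such that:*

1. *$\models_U R_k(\bar x)$ implies $R(\bar x)$, for every $U$;*
2. *if $R(\bar x)$ and all $x_i<N_k$, then $\models_U R_k(\bar x)$ for $U=N_{ck+1}$.*

A single loop generates a bound large enough for all our witnesses:

$$\mathsf{Gen}_k\triangleq u:=3;\ \mathsf{fix}\big(\mathsf P_{\exists p.\mathrm{NDiv}_k(p,u)};\ u:=u+1\big).$$

**Lemma 4.6 (A large invariant).** *Over an axis-convex domain, $\mathsf{Gen}_k$ is finite at $\mathbf 0$, and $[\![\mathsf{Gen}_k]\!]\mathbf 0=\{\mathbf 0[u\mapsto v]\mid3\le v\le\lambda_k\}$. If its chain atom is removed by Lemma 4.4, this holds over every domain that contains all segments.*

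For example, $\mathsf{Gen}_2$ yields $u\in[3,360360]$. For $k\ge2$ we have $\lambda_k\ge2^{N_k-1}$, because $\mathrm{lcm}(1,\dots,n)\ge2^n$ for $n\ge9$ [15].

**Proposition 4.7 (Encoding alternation).** *Fix an alternating machine $M$. Suppose that $d\ge1$, that $|w|+2d\le2^k$, and that on input $w$ the machine halts within $N_k$ steps using at most $2d$ blocks, the first existential. In time polynomial in $|w|,d,k$ one can construct a number $K=O(k)$ and a bounded sentence $\varphi$ of depth $d$, with chain atoms of order $O(k)$, such that:*

1. *if $M$ accepts $w$, then $\models_{\lambda_K}\varphi$;*
2. *if $M$ rejects $w$, then $\models_U\varphi$ holds for no $U$.*

*The number of variables of $\mathsf P_\varphi$ depends only on $M$ and $d$.*

Consequently the triple

$$\langle\{\mathbf 0\}\rangle\ \ \mathsf{Gen}_K;\mathsf P_\varphi\ \ \langle\varnothing\rangle\tag{$\ast$}$$

is valid over an axis-convex domain exactly when $M$ rejects $w$. It then has a finite derivation.

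### 4.3 Coarser bases and the size of derivations

One might hope to lower the cost by moving up the hierarchy of bases in [2, Example 3.10]. Let $B_\kappa$ consist of the nonempty boxes with at most $\kappa$ values on each side. The semantics over $B_\kappa$ is Definition 3.1 with these boxes in place of single states. Elementary commands are interpreted by their best abstractions.

**Proposition 4.8 (Bounded-width bases).** *For every $\kappa\ge1$, validity over $\mathsf{Int}$ with the irreducible basis reduces to validity over $\mathsf{Int}$ with the basis $B_\kappa$. The reduction preserves depth and adds one variable.*

The search for minimal dense decompositions proposed in [2, §7] also meets an unconditional obstacle.

**Proposition 4.9 (Size of derivations).** *For fresh variables $v_1,v_2$, the interval triple*

$$\langle\{\mathbf 0\}\rangle\ \ \mathsf{Gen}_k;\ v_1:=u;\ v_2:=v_1-u\ \ \langle v_2=0\rangle$$

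*has size $O(k)$, one loop and a fixed number of variables. It has a finite derivation. Every derivation of it, even with the auxiliary rules, has at least $(\lambda_k-3)/2=2^{\Omega(2^{2^k})}$ distinct instances of (basic).*

## 5 A Stronger and Cheaper Logic

The basis semantics satisfies neither associativity nor right distributivity [2, Examples 3.12 and 3.13]. The logic APPL⁺ restores them by adding two rules to the core:

$$
\text{(assoc)}\ \frac{\langle h\rangle\ \mathsf r_1;(\mathsf r_2;\mathsf q)\ \langle g\rangle}{\langle h\rangle\ (\mathsf r_1;\mathsf r_2);\mathsf q\ \langle g\rangle}
\qquad
\text{(dist)}\ \frac{\langle h\rangle\ (\mathsf r_1;\mathsf q)+(\mathsf r_2;\mathsf q)\ \langle g\rangle}{\langle h\rangle\ (\mathsf r_1+\mathsf r_2);\mathsf q\ \langle g\rangle}
$$

The matching semantics abstracts only at loops, as in [7, 13], while keeping one invariant per input state.

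**Definition 5.1 (Path semantics).** Let $L(\mathsf e)\sigma=\mathrm{post}(\mathsf e)\sigma$ and

$$L(\mathsf r_1+\mathsf r_2)\sigma=L(\mathsf r_1)\sigma\cup L(\mathsf r_2)\sigma,\qquad L(\mathsf r_1;\mathsf r_2)\sigma=L(\mathsf r_2)(L(\mathsf r_1)\sigma),$$

where $L(\mathsf r)X=\bigcup_{\tau\in X}L(\mathsf r)\tau$. Let $L(\mathsf{fix}(\mathsf r))\sigma$ be the least $I\in D$ with $\sigma\in I$ and $L(\mathsf r)I\subseteq I$. ◊

**Theorem 5.2 (Soundness and completeness).** *Over a domain that contains all segments, APPL⁺ derives $\langle h\rangle\mathsf r\langle g\rangle$ if and only if $L(\mathsf r)h\subseteq g$. Every triple that it derives is true, and it derives every triple that APPL derives.*

The gain is strict. Over intervals APPL⁺ derives $\langle x=0\rangle\,(x:=1+x:=-1);\,x=0?\,\langle\varnothing\rangle$, which APPL does not.

**Theorem 5.3 (Complexity of APPL⁺).** *For affine commands, range assignments included, derivability in APPL⁺ over template domains is coNP-complete for depth $0$. It is $\Pi_{2d}^{\mathsf{EXP}}$-complete for depth at most $d$, for each fixed $d\ge1$. For unrestricted depth it is polynomial-time equivalent to Presburger arithmetic.*

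No further sound rules and no finer domain can lower these bounds.

**Theorem 5.4 (Optimality).** *Let $V$ be a set of true triples with interval assertions and affine commands, range assignments included. Suppose that $V$ contains every such triple with a finite APPL derivation over $\mathsf{Int}$. Then membership in $V$ is:*

1. *coNP-hard for depth $0$;*
2. *$\Pi_{2d}^{\mathsf{EXP}}$-hard for depth at most $d$, for each fixed $d\ge1$;*
3. *at least as hard as Presburger arithmetic for unrestricted depth, even on commands without range assignments.*

## 6 Domains: Beyond Templates

The upper bounds above depend on having finitely many directions. When a domain represents lines of every slope, a single join performs multiplication.

Call a domain *line-exact* if the hull of two distinct states lies on the line through them and contains all integer points of that line between them. Karr's affine equalities [10] are line-exact. So is the domain of sets $\Sigma\cap C$ with $C$ convex, a complete lattice that extends convex polyhedra.

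**Theorem 6.1 (Undecidability without loops).** *There is a loop-free affine command $\mathsf r$, without range assignments, such that over every line-exact domain the set*

$$\{n\in\mathbb N\mid\langle\Sigma\rangle\ x_0:=n;\,\mathsf r\ \langle\varnothing\rangle\text{ is valid}\}$$

*is not recursively enumerable.*

Over these domains, no effective proof system derives exactly the valid loop-free triples. The concrete truth of the triples in the theorem is decidable by (P1).

## 7 Related Work

*Complexity of numerical analyses.* Least solutions of standard interval equations, with tests against constants, are computable in polynomial time [11, 18]. Gawlitza and Monniaux [7] keep paths separate between loop heads and prove the resulting reachability problem $\Pi_2^p$-hard. Our universal quantifier is their counting loop. Their analysis has one invariant per program point, whereas APPL has one per loop and input state. This difference produces the hierarchies above. We know of no earlier complexity classification for APPL, nor of a lower bound for all sound analyses that subsume it.

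Monniaux [13] computes optimal template transformers and least invariants by quantifier elimination. Our upper bounds adapt his first-order description of least invariants. Theorem 5.4 supplies a converse: matching the precision of APPL over the integers requires deciding Presburger arithmetic.

*Hardness caused by abstraction.* Van Horn and Mairson [19] use spurious flows to perform computation in their EXPTIME lower bound for $k$CFA. Our use of filled holes is a numerical counterpart of that idea. Rümmer, Hojjat and Kuncak [16] describe a gap between coNP and coNEXP for classes of recursion-free Horn clauses over Presburger constraints. There the repeated calls are explicit in the clauses. Here the program has no calls, and the hull creates them.

*Presburger arithmetic.* Short definitions of bounded multiplication, and the coding of strings by residues, go back to Fischer and Rabin [6]. Berman [3] determined the complexity of the full theory and Haase [8] that of its alternation fragments. The indexing of positions by primes between consecutive cubes also appears in [8]. Proposition 4.7 adapts these techniques so that each universal block is one bounded variable, and therefore one loop.

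*Polyhedral invariants.* Monniaux [14] recently proved that the existence of polyhedral inductive invariants is undecidable for linear systems. His result concerns the search for loop invariants. Theorem 6.1 concerns the basis semantics, needs no loop, and applies also to Karr's domain, which has finite height.

## 8 Conclusion and Future Work

For star-free affine programs over templates, the cost of APPL has two parts. One exponential at each fixed depth comes from hulls taken between commands, and two sound rules remove it. The rest comes from input-dependent invariants, and every sound method of at least the same strength must pay it.

*Future Work.* For finite derivability we have proved lower bounds only. We have not determined the optimal fixed-depth bounds of §5 when range assignments are forbidden. Our lower bounds use divisibility, so programs over the rationals need a separate analysis.

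## A Proofs for Sections 3 and 4

We repeatedly use that $[\![\mathsf r_1;\mathsf r_2]\!]\sigma$ equals $[\![\mathsf r_2]\!]\tau$ if $[\![\mathsf r_1]\!]\sigma=\{\tau\}$, and is empty if $[\![\mathsf r_1]\!]\sigma$ is empty.

### Proof of Lemma 3.2

We use induction on $\mathsf r$. Elementary commands and choices are handled by (basic) and (choice).

For $\mathsf r_1;\mathsf r_2$, the set $X=[\![\mathsf r_1]\!]\sigma$ is finite and belongs to $D$. Combine the derivations for $\mathsf r_2$ at the states of $X$ by (join), with the empty family if $X=\varnothing$. Then apply (seq).

For a loop with invariant $I$, combine the derivations for the body at the states of $I$ by (join), with postcondition $I$. Then apply (inv-fix) and (cons). ∎

### Proof of Lemma 4.3

We use induction on $\varphi$. The cases $\beta$, $\wedge$ and $\vee$ are immediate.

*Case $\exists x.\varphi$.* The range assignment gives the segment of states $\sigma[x\mapsto v]$ with $0\le v\le\sigma(u)$. Each is clean for $\varphi$. The continuation maps it to $\{\sigma\}$ if it satisfies $\varphi$, and to $\varnothing$ otherwise. The union of these results is the required set.

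*Case $\forall x<y.\varphi$.* Let $j\ge0$ be least such that $j=\sigma(y)$ or $\sigma[x\mapsto j]$ fails $\varphi$. The body maps $\sigma[x\mapsto i]$ to $\{\sigma[x\mapsto i+1]\}$ for $0\le i<j$, and maps $\sigma[x\mapsto j]$ to $\varnothing$. Every invariant containing $\sigma$ therefore contains the segment $0\le x\le j$. That segment belongs to $D$ and is an invariant, so it is the least one. The exit filter succeeds exactly when $j=\sigma(y)$, and $x:=0$ restores $\sigma$.

So far we have used only that segments belong to $D$.

*Chain atoms.* Let $\tau$ be a nonnegative state with $\tau(\bar z)=0$ and $\tau(b)=0$. Put $\tau^\circ=\tau[\bar a,\bar a'\mapsto0]$. We claim that $[\![\mathsf Q_j]\!]\tau=\{\tau^\circ\}$ if a chain of $2^j$ steps with entries at most $\tau(u)$ leads from $\tau(\bar a)$ to $\tau(\bar a')$, and that $[\![\mathsf Q_j]\!]\tau=\varnothing$ otherwise.

This is clear for $j=0$. For $j+1$, put $s_0=\tau(s)$. By right association, the continuation is evaluated separately for each value $\mu$ chosen for $\bar z$.

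- For $b=0$, $\mathsf{push}$ produces the endpoints $(\tau(\bar a),\mu)$ and $s=3s_0$.
- For $b=1$, it produces the endpoints $(\mu,\tau(\bar a'))$ and $s=3s_0+2$.

In both cases it clears $\bar z$ and $b$. By induction, $\mathsf Q_j$ returns $\tau^\circ[s\mapsto3s_0]$, respectively $\tau^\circ[s\mapsto3s_0+2]$, if the corresponding half-chain exists, and nothing otherwise.

The bracketed command returns the hull of these at most two states. If both are present, axis-convexity adds exactly the state $\tau^\circ[s\mapsto3s_0+1]$. Otherwise the hull adds nothing. Finally, $\mathsf{pop}$ maps this middle state to $\{\tau^\circ\}$ and the other two to $\varnothing$. Taking the union over $\mu$ proves the claim. Applied after $\bar a:=\bar x;\ \bar a':=\bar y$, the claim gives the result, since then $\tau^\circ=\sigma$.

Every set in these evaluations is empty or a segment, which proves finiteness. ∎

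### Proof of Lemma 4.4

For (a), quantify all $2^k+1$ tuples existentially, and assert the steps and the two endpoint equalities.

For (b), put $\chi_0=S$ and, with fresh variables,

$$
\chi_{j+1}(\bar x,\bar y)\triangleq\exists\bar m.\,\forall i<2.\,\exists\bar x',\bar y'.\,
\Big(\big((i=0\wedge\bar x'=\bar x\wedge\bar y'=\bar m)\vee(i=1\wedge\bar x'=\bar m\wedge\bar y'=\bar y)\big)\wedge\chi_j(\bar x',\bar y')\Big).
$$

By induction, for arguments at most $U$, the formula $\chi_j$ expresses the existence of a chain of $2^j$ steps within $[0,U]$. For $j\ge1$ it also forces its arguments to be at most $U$, since they are copied into existential variables. Take $\chi_k$. ∎

### Proof of Lemma 4.5

Consider nondeterministic machines with finitely many registers over $\mathbb N$. Allow the operations $v:=2v$, $v:=2v+1$ and $v:=\lfloor v/2\rfloor$, and tests for parity and for zero. Registers serve as binary stacks, so such a machine accepts $R$ in polynomial time.

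Its step relation $S$ on tuples (control state, registers) is quantifier-free and affine if parity is tested while halving: the two outcomes are $v=2v'$ and $v=2v'+1$. Let the machine start in $(1,\bar x,\bar0)$. On acceptance, and only then, let it clear its registers and idle in control state $0$.

Choose $c$ so that $2^{ck}$ steps suffice for all accepted inputs below $N_k$, and so that all control states are below $N_c$. Put $R_k(\bar x)=S^{[ck]}((1,\bar x,\bar0),\bar0)$. Every such chain is an accepting run, which gives (1). Each step adds at most one bit to a register, so entries have at most $2^k+2^{ck}\le2^{ck+1}$ bits. This gives (2). ∎

### Proof of Lemma 4.6

Let $3\le v<\lambda_k$. Some positive $p<N_k$ does not divide $v$, and neither does $v-1$. The least positive non-divisor of $v$ is therefore below both $N_k$ and $v$. Hence $\exists p.\mathrm{NDiv}_k(p,u)$ holds at $u=v$ with bound $v$. At $u=\lambda_k$ it fails.

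By Lemma 4.3 the body increments $u$ for $3\le u<\lambda_k$ and blocks at $\lambda_k$. As in the universal case of that lemma, the least invariant is the stated segment, and all sets involved are finite. ∎

### Proof of Proposition 4.7

**Step 1: a local form of acceptance.** Put $t=N_k$. There are a constant $c\ge1$, a length $T=t^c$, and a DNF $F$ over strings $y_1,\dots,y_{2d}\in\{0,1\}^T$, with $c$ literals per term, such that

$$M\text{ accepts }w\iff\exists y_1\forall y_2\cdots\exists y_{2d-1}\forall y_{2d}.\ F .$$

This is the usual tableau construction. A deterministic one-tape machine $M'$ receives $w$ and $2d$ strings of $t$ bits, and simulates $M$ using the $j$-th string for the choices of block $j$. It runs in time $t^{O(1)}$. Extend the last string by a binary encoding of a computation table of $M'$, and pad all strings to length $T$.

The statement "the table is the run of $M'$ on this input, and it rejects" is a conjunction of conditions on boundedly many bits. They concern cells of the first row, windows in adjacent rows, and the last row. Let the terms of $F$ be the assignments that violate one condition. Then $F$ holds for every table exactly when $M'$ accepts.

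Let $\mathrm{Term}(w,2d,t,\bar\jmath,\bar\imath,\bar v)$ state that $\bigwedge_{e=1}^c y_{j_e}[i_e]=v_e$ is a term of $F$. In particular it implies $i_e<T$. We code $w$ as a binary number with a leading 1. The relation is in P, since it needs only arithmetic on addresses and lookups in $w$.

**Step 2: strings as numbers.** By Ingham's theorem [9], there is a constant $i_0$ such that for every $i\ge0$ some prime $p$ satisfies $(i+i_0)^3\le p<(i+i_0+1)^3$. Call $i$ the *position* of such a prime, and write $\mathrm{Pos}(p,i)$.

Choose $l=k+O(1)$ with $N_l>2(T+i_0)^6$. The Cantor code of any pair of primes of positions below $T$ is then below $N_l$.

Let $\mathrm{Pair}(q,p,p')$ be the graph of the following function of $q$. Decode $q$ as a pair, return it if it consists of two primes of the same position, and return $(2,2)$ otherwise. If $q<N_l$, both outputs are below $N_l$. The relations $\mathrm{Pos}$ and $\mathrm{Pair}$ are in P by [1].

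A *reading* of $Z\in\mathbb N$ is a string $y\in\{0,1\}^T$ such that, for each $i<T$, some prime $p$ of position $i$ satisfies $p\mid Z\iff y[i]=0$. Call $Z$ *consistent* if any two primes below $N_l$ of the same position agree on whether they divide $Z$. We have:

- **(R1)** Every number has a reading, and a consistent number has exactly one.
- **(R2)** Every $y\in\{0,1\}^T$ is the reading of a consistent $Z<\lambda_l$.

For (R2), prescribe the residue $y[i]$ modulo each prime of position $i<T$, and the residue $0$ modulo every other prime below $N_l$. The Chinese remainder theorem gives a solution below the product of these primes, which divides $\lambda_l$.

**Step 3: the sentence.** Use the atoms $\mathrm{Pos}_l$, $\mathrm{Pair}_l$ and $\mathrm{Term}_l$ of Lemma 4.5, and write $\mid$ and $\nmid$ for $\mathrm{Div}_l$ and $\mathrm{NDiv}_l$. Define

$$
\begin{aligned}
\mathrm{Bit}(Z,i,v)&\triangleq\exists p.\,\big(\mathrm{Pos}_l(p,i)\wedge((v=0\wedge p\mid Z)\vee(v=1\wedge p\nmid Z))\big)\\
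\mathrm{Cons}(Z)&\triangleq\forall q<n.\,\exists p,p'.\,\big(\mathrm{Pair}_l(q,p,p')\wedge((p\mid Z\wedge p'\mid Z)\vee(p\nmid Z\wedge p'\nmid Z))\big)\\
\mathrm{Big}(G)&\triangleq G\ge1\wedge\forall q<n.\,(q=0\vee q\mid G)\\
\psi_{d+1}&\triangleq\exists\bar\jmath,\bar\imath,\bar v.\,\Big(\mathrm{Term}_l(w,2d,t,\bar\jmath,\bar\imath,\bar v)\wedge\bigwedge_{e=1}^{c}\bigvee_{j=1}^{2d}\big(j_e=j\wedge\mathrm{Bit}(Z_j,i_e,v_e)\big)\Big)\\
\psi_j&\triangleq\exists Z_{2j-1}.\,\big(\mathrm{Cons}(Z_{2j-1})\wedge\forall Z_{2j}<G.\,\psi_{j+1}\big)\qquad(1\le j\le d)\\
\varphi&\triangleq\exists t,n,G.\,\big(\mathrm{Pow}_k(t)\wedge\mathrm{Pow}_l(n)\wedge\mathrm{Big}(G)\wedge\psi_1\big).
\end{aligned}
$$

The formula $\psi_j$ has depth $d-j+1$, so $\varphi$ has depth $d$. For fixed $M$ and $d$, only the constant $w$ and the orders of the atoms vary. This gives the claims on size and on the number of variables.

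**Step 4: acceptance.** Take $t=N_k$, $n=N_l$ and $G=\lambda_l$, and follow a winning existential strategy for the Boolean formula of Step 1. Represent each existential string by a consistent number using (R2); such a number satisfies $\mathrm{Cons}$. Interpret each universal number by any one of its readings, using (R1). The resulting strings satisfy a term of $F$, so $\psi_{d+1}$ holds.

All witnesses and chain entries used are at most $\max(\lambda_l,N_{l'})$ for some $l'=O(k)$ with $l'\ge l$. Put $K=l'+1$. Then $\lambda_K\ge\lambda_l$ and $\lambda_K\ge N_K-1\ge N_{l'}$, so $\models_{\lambda_K}\varphi$.

**Step 5: rejection.** Under any bound $U$, the first three conjuncts of $\varphi$ force $t=N_k$, $n=N_l$ and $G\ge\lambda_l$. A number satisfying $\mathrm{Cons}$ has a unique reading, because every relevant pair of primes has a code below $n$.

Follow a winning universal strategy against these readings, and answer with the consistent numbers below $G$ given by (R2). Every $Z_j$ then has a unique reading $y_j$, and these strings falsify $F$. For $i<T$, the formula $\mathrm{Bit}(Z_j,i,v)$ implies $v=y_j[i]$. Hence $\psi_{d+1}$ fails, and so does $\varphi$. ∎

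### Proof of Theorem 4.1

**Upper bounds.** For $X\subseteq\Sigma$, membership of $\sigma'$ in its template hull is expressed by

$$\mathrm{Hull}[X](\sigma')\triangleq\bigwedge_{\ell\in\Lambda}\exists\tau.\,\big(X(\tau)\wedge\ell(\sigma')\le\ell(\tau)\big).$$

This is correct also when $X$ is empty or unbounded, and a finite supremum of integers is attained. An element $H$ of $\mathsf T_\Lambda$ is coded by a bound and an infinity flag for each $\ell$. The condition $\tau\in H$ is then quantifier-free.

We define a formula $\Phi_{\mathsf r}(\sigma,\sigma')$ expressing $\sigma'\in[\![\mathsf r]\!]\sigma$. For elementary commands it is quantifier-free, since $\mathrm{post}(\mathsf e)\sigma$ is empty or a segment. Otherwise,

$$
\begin{aligned}
\Phi_{\mathsf r_1+\mathsf r_2}&\triangleq\mathrm{Hull}[\Phi_{\mathsf r_1}(\sigma,\cdot)\vee\Phi_{\mathsf r_2}(\sigma,\cdot)](\sigma'),\\
\Phi_{\mathsf r_1;\mathsf r_2}&\triangleq\mathrm{Hull}[\exists\upsilon.\,\Phi_{\mathsf r_1}(\sigma,\upsilon)\wedge\Phi_{\mathsf r_2}(\upsilon,\cdot)](\sigma'),\\
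\Phi_{\mathsf{fix}(\mathsf r)}&\triangleq\forall H.\,\big(\sigma\notin H\vee\sigma'\in H\vee\exists\tau,\tau'.\,(\tau\in H\wedge\tau'\notin H\wedge\Phi_{\mathsf r}(\tau,\tau'))\big).
\end{aligned}
$$

The last formula says that $\sigma'$ lies in every invariant containing $\sigma$. A triple is invalid exactly when

$$\exists\sigma,\sigma'.\,(\sigma\in h\wedge\Phi_{\mathsf r}(\sigma,\sigma')\wedge\sigma'\notin g).$$

All occurrences of $\Phi$ are positive, and each loop adds one prefix $\forall\exists$. At depth $d$ the sentence therefore has a $\Sigma_{2d+1}$ prenex form. Each $\mathrm{Hull}$ makes $|\Lambda|$ copies of its argument, so the size is $2^{\mathrm{poly}}$. Facts (P1) and (P2) give the upper bounds in (1) and (2).

For (3), enumerate $\Lambda$ as $\ell_1,\dots,\ell_m$ and use the equivalent formula

$$\forall j.\,\Big(1\le j\le m\to\exists\tau.\,\big(X(\tau)\wedge\textstyle\bigvee_i(j=i\wedge\ell_i(\sigma')\le\ell_i(\tau))\big)\Big).$$

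It contains $X$ once, so the translation takes polynomial time.

**Lower bound (1).** Let a nondeterministic machine run in time $2^k$, where $k=\mathrm{poly}(|w|)$ and $|w|<2^k$. The relation $R(w,t)$, "the machine accepts $w$ within $\log_2t$ steps", is in NP. The depth-0 sentence

$$\varphi=\exists t.\,(\mathrm{Pow}_k(t)\wedge R_{k+1}(w,t))$$

holds under some bound $U$ exactly when $w$ is accepted. Let $\mathsf r$ set all variables except $u$ to zero, test $u\ge0$, and run $\mathsf P_\varphi$. By Lemma 4.3, the triple $\langle\Sigma\rangle\mathsf r\langle\varnothing\rangle$ is valid exactly when $w$ is rejected.

**Lower bounds (2) and (3).** For (2), let $M$ accept the complement of the given $\Pi_{2d}^{\mathsf{2EXP}}$ language. For (3), let $M$ accept the false Presburger sentences as in (P3), and take $d$ polynomial in $|w|$. In both cases Proposition 4.7 applies with $k=\mathrm{poly}(|w|)$.

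The triple $(\ast)$ has polynomial size and depth $d$. By Lemmas 4.3 and 4.6, the result of its command is the hull of the states $\mathbf 0[u\mapsto U]$ with $3\le U\le\lambda_K$ and $\models_U\varphi$. It is empty exactly when $M$ rejects. In that case the command is finite at $\mathbf 0$, and Lemma 3.2 gives a finite derivation. Otherwise soundness excludes every derivation.

**Restrictions.** Range assignments are evaluated only where $E\ge0$. There, in an axis-convex domain, $x:=[0,E]$ has the same semantics as $(x:=0+x:=E)$, and both are finite. So range assignments can be eliminated.

For fixed depth, the number of variables depends only on the machine. Applying the reduction to one fixed complete language, such as the interval validity problem just classified, makes it depend only on the depth. ∎

### Proof of Proposition 4.8

Let $y$ be fresh, and write $[\![\cdot]\!]_\kappa$ for the semantics over $B_\kappa$. Let $X\in B_\kappa$ satisfy $y=0$. We claim that, for every command $\mathsf q$,

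$$[\![\,y:=\kappa x;\ y=\kappa x?;\ y:=0;\ \mathsf q\,]\!]_\kappa X=\rho\Big(\bigcup_v[\![\mathsf q]\!]_\kappa(X\cap\{x=v\})\Big),$$

where $v$ ranges over the values of $x$ in $X$.

After the first assignment, the result is split into basis boxes. The $y$-side of each contains at most one multiple of $\kappa$. The filter therefore blocks or fixes $x$ to a single value $v$, and $y:=0$ yields a sub-box of $X\cap\{x=v\}$. Monotonicity gives one inclusion. For the other, take the basis box obtained from $X$ by setting $x=v$ and $y=\kappa v$.

Let $\mathrm{sharp}(\mathsf q)$ prefix $\mathsf q$ with these three commands for each original variable $x$, in one right-associated sequence. By the claim, its value on $X$ is the hull of the sets $[\![\mathsf q]\!]_\kappa\{\sigma\}$ for $\sigma\in X$. Define

$$
\begin{aligned}
\mathsf e^\sharp&=\mathsf e,&(\mathsf r_1+\mathsf r_2)^\sharp&=\mathsf r_1^\sharp+\mathsf r_2^\sharp,\\
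(\mathsf r_1;\mathsf r_2)^\sharp&=\mathsf r_1^\sharp;\mathrm{sharp}(\mathsf r_2^\sharp),&\mathsf{fix}(\mathsf r)^\sharp&=\mathsf{fix}(\mathrm{sharp}(\mathsf r^\sharp)).
\end{aligned}
$$

By induction, $[\![\mathsf r^\sharp]\!]_\kappa\{\sigma\}=[\![\mathsf r]\!]\sigma$ whenever $\sigma(y)=0$. In the loop case, both bodies preserve the box $y=0$ and have the same invariants inside it. Hence $\langle h\rangle\mathsf r\langle g\rangle$ is valid exactly when $\langle h\cap\{y=0\}\rangle\,\mathrm{sharp}(\mathsf r^\sharp)\,\langle g\rangle$ is valid over $B_\kappa$. ∎

### Proof of Proposition 4.9

By Lemma 4.6 the triple is valid and its command is finite at $\mathbf 0$. Lemma 3.2 and (cons) give a finite derivation.

Take any derivation, and let $\langle h_i\rangle\,v_1:=u\,\langle g_i\rangle$ be its instances of (basic) for this assignment. Reinterpret the assignment as

$$\sigma\mapsto G(\sigma)=\bigcap\{g_i\mid\sigma\in h_i\}.$$

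Every inference remains correct. The soundness theorem of [2] permits any monotone interpretation of elementary commands on the basis, and monotonicity is automatic on singletons. So the conclusion is still valid.

Put $\sigma_j=\mathbf 0[u\mapsto j]$. For $3\le j\le\lambda_k$, validity implies that the box $G(\sigma_j)$ satisfies $v_1=u$ throughout. It also contains the true successor of $\sigma_j$.

Suppose that $\sigma_j$ and $\sigma_{j+1}$ belong to the same sets $h_i$. Then $G(\sigma_j)=G(\sigma_{j+1})$ contains points with $(u,v_1)=(j,j)$ and $(j+1,j+1)$. Being a box, it contains a point with $(u,v_1)=(j,j+1)$, a contradiction.

Each of the $\lambda_k-3$ consecutive pairs is therefore separated by some $h_i$. A box separates at most two such pairs. ∎

## B Proofs for Sections 5 and 6

### Proof of Theorem 5.2

*Soundness.* Each rule preserves the condition $L(\mathsf r)h\subseteq g$. This is immediate for (basic), (seq), (choice) and (cons). For (join) it follows from $h\subseteq\bigcup_ih_i$. For (inv-fix), the premise makes $h$ an invariant, so $h$ contains the least invariant of each of its states. In (assoc) and (dist), the two commands have the same path semantics.

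By induction on commands, $L$ contains the concrete semantics. Hence derivable triples are true.

*Completeness.* Call $\mathsf q$ *good* if $L(\mathsf q)h\subseteq g$ always implies that $\langle h\rangle\mathsf q\langle g\rangle$ is derivable. By (join), it suffices to check singleton preconditions. We show by induction on $\mathsf r$ that $\mathsf r$ is good and that $\mathsf r;\mathsf q$ is good for every good $\mathsf q$.

- *$\mathsf r=\mathsf e$.* The set $X=L(\mathsf e)\sigma$ belongs to $D$, and (basic) gives $\langle\{\sigma\}\rangle\mathsf e\langle X\rangle$. Conclude by (cons), respectively by goodness of $\mathsf q$ and (seq).
- *$\mathsf r=\mathsf{fix}(\mathsf r_1)$.* Let $X=L(\mathsf r)\sigma\in D$. Goodness of $\mathsf r_1$ gives $\langle X\rangle\mathsf r_1\langle X\rangle$. Rules (inv-fix) and (cons) give $\langle\{\sigma\}\rangle\mathsf r\langle X\rangle$. Conclude as in the previous case.
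- *$\mathsf r=\mathsf r_1;\mathsf r_2$.* Since $\mathsf r_2$ is good, the hypothesis for $\mathsf r_1$ makes $\mathsf r$ good. Likewise $\mathsf r_2;\mathsf q$ is good, and hence so is $\mathsf r_1;(\mathsf r_2;\mathsf q)$. Apply (assoc).
- *$\mathsf r=\mathsf r_1+\mathsf r_2$.* Rule (choice) makes both $\mathsf r$ and $(\mathsf r_1;\mathsf q)+(\mathsf r_2;\mathsf q)$ good. Apply (dist).

Finally, APPL⁺ contains the core rules, which derive everything that APPL derives. ∎

### Proof of Theorem 5.4

For (1), the triple $\langle\Sigma\rangle\,\beta?\,\langle\varnothing\rangle$ is true exactly when $\beta$ is unsatisfiable, and it is then an instance of (basic).

For (2), let $M$ accept the complement of a $\Pi_{2d}^{\mathsf{EXP}}$ language. Proposition 4.7 applies with $k=O(\log|w|)$. Build $(\ast)$ after removing all chain atoms, including the one in $\mathsf{Gen}_K$, by Lemma 4.4(a). Their orders are $O(\log|w|)$, so the size is polynomial, and the depth is still $d$.

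Lemmas 4.3 and 4.6 now apply over both $\mathsf{Int}$ and $\wp(\Sigma)$. If $M$ rejects, the triple has a finite derivation over $\mathsf{Int}$ and so belongs to $V$. If $M$ accepts, the triple is false and so does not belong to $V$.

For (3), let $M$ accept the false Presburger sentences, and take $k$ and $d$ polynomial by (P3). Remove the chain atoms by Lemma 4.4(b). The size stays polynomial, and the same argument applies.

The only remaining range assignments have the form $x:=[0,u]$, and they are evaluated where $x=0$ and $u\ge0$. Each can be replaced by $\mathsf{fix}(x<u?;\,x:=x+1)$, which is finite there and gives the same segment in both domains. ∎

### Proof of Theorem 5.3

In the translation $\Phi$ from the proof of Theorem 4.1, replace $\mathrm{Hull}[X](\sigma')$ by $X(\sigma')$. The result expresses $\sigma'\in L(\mathsf r)\sigma$ and has polynomial size. By Theorem 5.2, non-derivability at depth $d$ is therefore expressed by a polynomial-size $\Sigma_{2d+1}$ sentence. This gives the reduction to Presburger arithmetic, and (P1) and (P2) give the fixed-depth upper bounds.

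The lower bounds follow from Theorem 5.4, applied to the triples that APPL⁺ derives over $\mathsf{Int}$. ∎

### Proof of Theorem 6.1

For scratch variables $a,b$, define

$$\mathsf{mult}(x,y,z)\triangleq\big(\mathsf{skip}+(a:=x+1;\ b:=z+y)\big);\ (a=1\wedge b=y)?;\ a:=0;\ b:=0 .$$

Start from a nonnegative state $\sigma$ with $a=b=0$. The choice joins two states that agree outside $(a,b)$, where they equal $(0,0)$ and $(x+1,z+y)$. The point $(1,y)$ lies on the line through them exactly when $z+y=(x+1)y$, that is, when $z=xy$. In that case it lies between them, since $0\le1\le x+1$. By line-exactness, the command returns $\{\sigma\}$ if $z=xy$, and $\varnothing$ otherwise.

Every recursively enumerable subset of $\mathbb N$ is Diophantine [12]. Naming subterms, we obtain a finite system of equations of the forms $x=1$, $z=x+y$ and $z=xy$ such that the set of values of $x_0$ for which it has a solution in $\mathbb N$ is recursively enumerable but not recursive.

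Let $\mathsf r$ clear $a$ and $b$, test that all variables are nonnegative, and then test each equation, using filters for the affine equations and $\mathsf{mult}$ for the products. The triple $\langle\Sigma\rangle\,x_0:=n;\mathsf r\,\langle\varnothing\rangle$ is valid exactly when the system has no solution with $x_0=n$. The set of such $n$ is not recursively enumerable. ∎
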